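# Multiaccess Channels with State Known to Some Encoders and the Value of Joint Code Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-user discrete memoryless multiaccess channel (MAC) whose i.i.d. state is known non-causally to one encoder. In the scheme of Kotagiri and Laneman, the uninformed encoder uses a memoryless random codebook that the informed encoder never consults. We ask how much such a *separate design* can lose, and we find the exact worst case for channels without input constraints. The Kotagiri–Laneman inner bound gives the best sum rate of any separate design. This rate is at least half of the sum capacity, and the constant one half cannot be improved. For $R_1+\lambda R_2$ with $\lambda>0$, the worst-case ratio of capacity to inner bound is $1+\max\{1,\lambda\}$. No $k$-letter extension with $k$ fixed reduces this ratio.

For the binary noiseless MAC with weight constraints, we show that joint design gains nothing in two cases: one informed encoder with any state bias, and two informed encoders with a common uniform state. In the second case, when both constraints lie in $(0,1/2)$, the capacity region is strictly smaller than that of the channel without state.

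## I. Introduction

Two encoders send independent messages $W_1$ and $W_2$ over a memoryless channel $p(y|x_1,x_2,s)$. Encoder 1 sees the state sequence in advance. Encoder 2 and the decoder do not see it. The standard inner bound for this model is due to Kotagiri and Laneman [1], and its two codes are built separately: encoder 1 uses Gel'fand–Pinsker binning [2], and encoder 2 uses an ordinary random codebook. Our aim is to determine how much can be gained by designing the two codes together.

### A. Motivation

Without state there is nothing to gain, since independent memoryless codebooks achieve the capacity region of the MAC. One would like this to persist in the cognitive radio setting of [1]. A non-cognitive device could then run an ordinary code and leave the state entirely to its cognitive neighbor.

The conclusions of [1] attribute the gaps in that paper to a lack of good outer bounds. We ask for a guarantee on the inner bound itself: what fraction of capacity does it achieve on every channel?

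### B. Background

Somekh-Baruch, Shamai and Verdú [3] find the capacity region when the informed encoder also knows the other message. For independent messages, Yang, Liang, Shamai and Poor [4] show that the inner bound of [1] gives the sum capacity of the Gaussian channel. It also gives the sum capacity when $X_1$ merely feeds a separate noiseless link, as in the model of Ahlswede and Han [5], because the link then adds exactly its own rate. We have not found a published example in which it misses the sum capacity, or a study of its worst case.

When each encoder knows a *different* state, structured codes beat random binning, as shown by Philosof and Zamir [6] and by Padakandla and Pradhan [7]. In [6] this is attributed to the distribution of the state among several terminals. Strict suboptimality is also known for the Han–Kobayashi and Marton regions [8], [9].

When both encoders know the *same* state, the state has no effect on the Gaussian capacity region [10]. For the binary analogue, Khina, Philosof, Erez and Zamir [11] find the sum capacity and give inner bounds based on successive decoding. To our knowledge, the binary capacity region has remained open even without noise.

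We borrow three ideas. Our definition of separate design follows the oblivious processing model of [12]. Our worst-case channel contains a random two-source extractor in the sense of Chor and Goldreich [13]. Our joint code holds an unknown interference fixed over a block, as in blind interference alignment [14].

### C. Main Contributions and Organization of the Paper

For every finite-alphabet channel with one informed encoder and no input constraints, the inner bound contains a certain triangle and the capacity region lies in a certain trapezoid. Our main result is that both inclusions can be nearly tight *on the same channel*. This gives the exact worst-case ratios stated in the abstract.

It also gives deterministic channels with $t$ output bits on which the uninformed encoder can send $t-1/t$ bits per use, but only $O(\log t)$ bits under separate design. With two informed encoders and one uninformed encoder, the sum rate itself can have such a gap.

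Our second result is the capacity region of the binary noiseless MAC with a uniform state known to both encoders.

Section II gives the definitions. Section III treats the discrete memoryless case and Section IV the binary noiseless case. Section V concludes. The longer proofs are in the Appendix.

## II. Notations and Definitions

All alphabets are finite and logarithms are to base 2. We write $h$ for binary entropy, $x^+=\max\{x,0\}$, and $S_{i+1}^n=(S_{i+1},\dots,S_n)$. The states are i.i.d. with law $p(s)$. The messages are uniform, and are independent of each other and of the states.

**Definition 1.** A code consists of encoders $X_1^n=f_1(W_1,S^n)$ and $X_2^n=f_2(W_2)$ and a decoder. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

**Definition 2.** In a *separate design with memory $k$*, the map $f_1$ is fixed, and $f_2$ is replaced by a random map $F$ that is independent of $(W_1,W_2,S^n)$ and known to the decoder. The consecutive length-$k$ blocks of $X_2^n=F(W_2)$ must be independent, but need not be identically distributed. The error probability is averaged over $F$. The resulting capacity region is $\mathcal C_k$. When no memory is mentioned, $k=1$.

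**Definition 3.** The inner bound $\mathcal R^i$ of [1, Theorem 1] is the closure of the set of nonnegative pairs satisfying

$$
\begin{aligned}
R_1&\le I(U;Y|X_2,Q)-I(U;S|Q),\\
R_2&\le I(X_2;Y|U,Q),\\
R_1+R_2&\le I(U,X_2;Y|Q)-I(U;S|Q)
\end{aligned}\tag{1}
$$

for some auxiliary variables $Q$ and $U$. Here $Q$ is independent of $S$, the input $X_2$ is independent of $(U,X_1,S)$ given $Q$, and $Y$ is produced by the channel.

We have

$$\mathcal R^i\subseteq\mathcal C_1\subseteq\mathcal C_k\subseteq\mathcal C .$$

For the first inclusion, take the random code of [1] and fix a good realization of everything except the second codebook. The degenerate cases, in which a right side of (1) is zero, need only single-user coding. For the last inclusion, fix a good realization of $F$. The same reasoning shows that $\mathcal C_k$ contains the $k$-letter extension of $\mathcal R^i$.

We use two standard facts [15]. For reliable codes under Definition 1 or 2, Fano's inequality and data processing give

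$$
\begin{aligned}
nR_1&\le I(W_1;Y^n|X_2^n)+o(n),\\
nR_2&\le I(X_2^n;Y^n|W_1)+o(n),\\
n(R_1+R_2)&\le I(W_1,X_2^n;Y^n)+o(n).
\end{aligned}\tag{2}
$$

For any $T$, telescoping $H(Y^i,S_{i+1}^n|T)$ gives the Csiszár sum identity

$$
H(Y^n|T)-H(S^n|T)=\sum_{i=1}^n\big[H(Y_i|T,Y^{i-1},S_{i+1}^n)-H(S_i|T,Y^{i-1},S_{i+1}^n)\big].\tag{3}
$$

## III. Discrete Memoryless Case

There are no input constraints in this section.

### A. Inner and Outer Bounds

**Definition 4.** Let

$$
A=\max_{x_2}\max_{p(u,x_1|s)}\big[I(U;Y|X_2=x_2)-I(U;S)\big],\qquad
B=\max_{p(x_1|s)p(x_2)}I(X_2;Y).
$$

Let $\mathcal T(A,B)$ be the triangle with vertices $(0,0)$, $(A,0)$ and $(0,B)$. Let $\mathcal O(A,B)$ be the trapezoid of nonnegative pairs with $R_1\le A$ and $R_1+R_2\le A+B$. For a region $\mathcal R$, put

$$\sigma_\lambda(\mathcal R)=\max_{(R_1,R_2)\in\mathcal R}(R_1+\lambda R_2).$$

**Theorem 1.** For every two-user channel with one informed encoder,

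$$\mathcal T(A,B)\subseteq\mathcal R^i\subseteq\mathcal C\subseteq\mathcal O(A,B).$$

Moreover, $\sigma_\lambda(\mathcal C_1)=\sigma_\lambda(\mathcal R^i)$ for $0\le\lambda\le1$.

**Proof:** See Appendix A. The argument adapts the converses in [2]–[4].

### B. Channels That Approach Both Bounds

**Theorem 2.** Let $a,b\ge0$, and let $t\ge\max\{5,a+b\}$ be an integer. There is a two-user channel with one informed encoder that has the following properties.

1. The region $\mathcal C$ contains the pairs
$$\Big(\big(a-\tfrac1t\big)^+,\ b\big(1-\tfrac bt\big)\Big)\quad\text{and}\quad\Big(0,\ \big((a+b)(1-\tfrac bt)-\tfrac1t\big)^+\Big).$$
2. For every $k$, each pair in $\mathcal C_k$ satisfies
$$R_1\le\pi a+\delta_k,\qquad R_2\le(1-\pi)b+\delta_k$$
for some $\pi\in[0,1]$, where
$$\delta_k=\frac{a+b}{t}\big(4+5\log t+(k-1)(a+b)\big).$$

We first describe the channel. Put $L=t^2$, let $\mathcal G$ be the additive group $\{0,1\}^t$, and let $\mathbb F$ be the field with $2^{t^2+2t}$ elements.

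- The state $S$ is uniform on $\mathbb F^L$.
- The uninformed input is $X_2\in\mathcal G^L$, which consists of $t^3$ bits.
- The informed input is $X_1=(v,\psi)$. Here $v\in\mathbb F^L\setminus\{0\}$, and $\psi:\mathcal G^L\to\mathcal G$ is either a constant map or one of the $L$ coordinate projections.

Call $K=(v,\langle v,S\rangle)$ the *key*, and define

$$D=\varphi(K,X_2)+\psi(X_2)\in\mathcal G,$$

where $\varphi$ is the fixed table given by Lemma 1 below. At each channel use, an independent switch selects the output:

$$
Y=\begin{cases}(1,D)&\text{with probability }\epsilon_1=a/t,\\(2,X_2)&\text{with probability }\epsilon_2=b/t^3,\\ \text{erasure}&\text{otherwise.}\end{cases}
$$

**Lemma 1.** For $t\ge5$ there is a table $\varphi$ such that $H(D|X_2)\ge t-1$ whenever $X_2$ is uniform on a set of $t^5$ inputs, $K$ is uniform on a set of $4^t$ keys, and the pair $(K,\psi)$ is independent of $X_2$.

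Lemma 1 is proved in Appendix B.

**Proof of Theorem 2:** Part 2 is proved in Appendix C. For part 1, divide time into blocks of length $L$.

In each block, encoder 1 chooses $v\ne0$, as a function of that block's states, so that

$$\langle v,S_1\rangle=\dots=\langle v,S_L\rangle .$$

These are $L-1$ homogeneous linear equations in $L$ unknowns, so such a $v$ exists. Encoder 1 uses it throughout the block, while encoder 2 repeats one uniformly distributed input $X$.

The key is then constant over the block, and so is the interference $\Phi=\varphi(K,X)$. Hence

$$D_i=\Phi+\psi_i(X),\qquad H(\Phi)\le t .$$

The blocks form an ordinary memoryless MAC with inputs $(\psi_1,\dots,\psi_L)$ and $X$ and output $Y^L$. We apply the usual MAC coding theorem to it. The probability that $X$ appears at the output at least once in a block is

$$\gamma=1-(1-\epsilon_2)^L\ge L\epsilon_2(1-L\epsilon_2)=\tfrac bt\big(1-\tfrac bt\big).$$

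*First pair.* Let the $\psi_i$ be constant maps with independent uniform values $G_i$. The pair $(Y^L,\Phi)$ determines $G_i$ whenever $D_i$ is received. Therefore

$$I(G^L;Y^L|X)\ge I(G^L;Y^L,\Phi|X)-t\ge L\epsilon_1t-t .$$

Also $I(X;Y^L)\ge\gamma Lt$. Decoding $X$ first and dividing by $L$ gives the first pair.

*Second pair.* Let $\psi_i$ be the $i$th projection. Then $(Y^L,\Phi)$ determines the $i$th coordinate of $X$ if either $X$ or $D_i$ is received. This event has probability

$$\gamma+\epsilon_1(1-\epsilon_2)^{L-1}\ge\tfrac{a+b}{t}\big(1-\tfrac bt\big).$$

Thus

$$I(X;Y^L)\ge I(X;Y^L,\Phi)-t\ge L(a+b)(1-b/t)-t,$$

which gives the second pair. ∎

*Remarks:*

- For this channel $A=a$, since with $X_2$ fixed, encoder 1 can set $D$ to any value. Uniform $X_2$ gives $B\ge b$, and part 2 gives $B\le b+\delta_1$. Hence, for fixed $a,b,k$ and $t\to\infty$, the regions $\mathcal R^i$ and $\mathcal C_k$ converge to $\mathcal T(a,b)$, while $\mathcal C$ converges to $\mathcal O(a,b)$.
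- The interference depends on both the state and the uninformed input, so neither encoder can compute it. Together they can hold it constant, and it then occupies one symbol in $L$. The scheme uses no binning.

### C. Worst-Case Loss

**Corollary 1.** For every $\lambda>0$ and every fixed $k$,

$$
\sup\frac{\sigma_\lambda(\mathcal C)}{\sigma_\lambda(\mathcal R^i)}=\sup\frac{\sigma_\lambda(\mathcal C)}{\sigma_\lambda(\mathcal C_k)}=1+\max\{1,\lambda\}.
$$

The suprema are over two-user channels with one informed encoder and $\mathcal C\ne\{(0,0)\}$. In particular, the worst-case ratio for the sum rate is exactly 2.

**Proof:** By Theorem 1, both denominators are at least $m=\max\{A,\lambda B\}>0$. The numerator is at most

$$\max\{1,\lambda\}A+\lambda B\le(1+\max\{1,\lambda\})m.$$

For the reverse inequality, take $a=\lambda$ and $b=1$ in Theorem 2 and let $t\to\infty$. The denominators tend to $\lambda$, and the numerator tends to $\lambda(1+\max\{1,\lambda\})$. ∎

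**Corollary 2.** For every integer $t\ge5$ there is a deterministic channel with $2^t$ outputs such that $(0,t-1/t)\in\mathcal C$, whereas $R_2\le4+5\log t$ throughout $\mathcal C_1$.

**Proof:** Take $a=t$ and $b=0$ in Theorem 2, so that the output is always $D$. ∎

The factor 2 does not extend to several informed encoders. In the next statement, separate design means that the uninformed encoder follows Definition 2 with $k=1$. The two informed encoders may be any fixed maps.

**Corollary 3.** For every integer $t\ge5$ there is a deterministic MAC with two informed encoders and one uninformed encoder whose sum capacity is at least $t-1/t$, and on which no separate design has sum rate above $7+5\log t$.

**Proof:** Add to the channel of Corollary 2 a second informed encoder with input $X_1'$ and message $W_1'$. The output is $D$ if $X_1'=X_1$ and an erasure otherwise. If both informed encoders follow the scheme for the second pair above, the uninformed encoder achieves $t-1/t$.

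For the upper bound put $W=(W_1,W_1')$. The erasure flags carry at most $n$ bits, so

$$I(X_2^n;Y^n|W)\le n+I(X_2^n;D^n|W)\le n(5+5\log t).$$

The last step is (12) of Appendix C, applied with message $W$.

Let $E_i$ equal $X_{1,i}$ if the two informed inputs agree at time $i$, and an erasure otherwise. Then

$$n(R_1+R_1')-o(n)\le H(Y^n|X_2^n,S^n)\le\sum_iH(E_i|S^n).$$

Given $S^n=s^n$, the two inputs are independent, say with laws $p$ and $p'$. On $[0,1]$ we have $-z\log z\le0.54$ and $-z\log z\le1.07\sqrt z$. Hence

$$H(E_i|S^n=s^n)\le0.54+1.07\sum_x\sqrt{p(x)p'(x)}<2 .$$

Adding the two rate bounds completes the proof. ∎

### D. Numerical Example

For $a=b=1$ and $t=4096$, the sum capacity exceeds $1.999$ bits, while no separate design exceeds $1.063$ bits. In Corollary 2 with $t=1024$, the uninformed encoder can send more than $1023.99$ bits per use, while the inner bound allows it at most $54$.

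## IV. Binary Noiseless Case

We now consider the example of [1],

$$Y=X_1\oplus X_2\oplus S,\qquad S\sim\mathrm{Bernoulli}(q).$$

Each codeword of encoder $j$ has weight at most $np_j$, where $0\le p_j\le1/2$. In both results below, the capacity region is achieved by time-sharing among the separately designed codes of [1].

### A. One Informed Encoder

The case $q=1/2$ is solved in [1]. For other $q$, it suffices to observe that an outer bound of the form in [4, Proposition 3] is tight.

**Proposition 1.** With one informed encoder and any $q$, the capacity region is the closure of the set of nonnegative pairs satisfying

$$R_1\le H(X_1|S,Q),\qquad R_2\le H(X_2|Q),\qquad R_1+R_2\le H(X_1|S,Q)+I(X_2;Y|Q)$$

for a distribution as in Definition 3 with $\mathbb EX_1\le p_1$ and $\mathbb EX_2\le p_2$.

**Proof:** Put $V=X_1\oplus S$. Achievability follows from (1) with $U=V$, the weights being controlled by typicality.

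For the converse, the individual bounds follow from $nR_1\le H(X_1^n|S^n)+o(n)$ and $nR_2\le H(X_2^n)+o(n)$. Since $V^n$ is a function of $(W_1,S^n)$ and the states are independent,

$$H(Y^n|W_1,X_2^n)=H(V^n|W_1)=I(W_1,V^n;S^n)\ge\sum_iI(V_i;S_i).$$

Finally, $H(Y_i)-I(V_i;S_i)=H(X_{1,i}|S_i)+I(X_{2,i};Y_i)$. Apply (2) and let $Q$ be a uniform time index. ∎

### B. Two Informed Encoders and Maximum Entropy State

**Theorem 3.** Let $q=1/2$, and let both encoders know $S^n$ non-causally. The capacity region is the set of nonnegative pairs satisfying

$$
R_1\le\mathbb E\,h(\alpha),\qquad R_2\le\mathbb E\,h(\beta),\qquad R_1+R_2\le\mathbb E\max\{h(\alpha),h(\beta)\}\tag{4}
$$

for some random pair $(\alpha,\beta)\in[0,1/2]^2$ with $\mathbb E\alpha\le p_1$ and $\mathbb E\beta\le p_2$.

**Proof:** By Carathéodory's theorem we may assume that $(\alpha,\beta)$ takes finitely many values. Give each value a time slot proportional to its probability, with weight constraints $\alpha$ and $\beta$.

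In each slot the encoder with the larger weight uses the state, and the other ignores it. By [1, Corollary 2], this achieves (4) for that value of $(\alpha,\beta)$. Averaging corresponding corner points over the slots gives the corner points of (4). The converse is in Appendix D. ∎

**Corollary 4.** In the setting of Theorem 3, let $0<p_1,p_2<1/2$. The capacity region is strictly smaller than that of the channel without state.

**Proof:** Giving $S^n$ to the decoder reduces the state to common randomness, so the region lies inside the state-free region. The latter contains $(g(p_1),h(p_2))$, where

$$g(x)=h\big(x(1-p_2)+(1-x)p_2\big)-h(p_2).$$

In (4), the rate $R_2=h(p_2)$ forces $\beta=p_2$ almost surely. Therefore

$$R_1\le\mathbb E\,\big(h(\alpha)-h(p_2)\big)^+\le\mathbb E\,g(\alpha)\le g(p_1).$$

Equality in the second step requires $\alpha\in\{0,1/2\}$ almost surely. Since $g$ is strictly concave and increasing on $[0,1/2]$, equality in the third step requires $\alpha=p_1$ almost surely. These conditions are incompatible. ∎

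### C. Numerical Example

Let $q=1/2$ and $p_1=p_2=0.1$, and let encoder 2 send at its largest rate $h(0.1)$. The largest rate of encoder 1 is then as follows.

| Setting | Largest $R_1$ (bits) |
|---|---|
| Only encoder 1 informed [1] | 0 |
| Both encoders informed (Theorem 3) | 0.138 |
| No state | 0.211 |

The middle value is attained with $\alpha\in\{0,\,1-2^{-h(0.1)}\}$.

## V. Conclusions

For two users, one informed encoder and no input constraints, joint design can at most double the sum rate, and it can come arbitrarily close to doing so. The gap in [1] therefore cannot in general be closed by better outer bounds. Structure in the codes can matter even when a single terminal holds the entire state. For the two binary noiseless models of Section IV, on the other hand, the codes of [1] with time-sharing are optimal.

The worst-case channels have large alphabets, and the table $\varphi$ is not explicit. Our upper bounds on $\mathcal C_k$ do not cover an informed encoder tailored to the *realization* of a memoryless random codebook. Theorem 3 does not cover channel noise or a biased state.

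## Appendix

In Appendices A–C we write $X$ for $X_2$, and $X_i$ for its symbol at time $i$.

### A. Proof of Theorem 1

In (1), a constant $X$ gives $(A,0)$ and a constant $U$ gives $(0,B)$. Convexity then gives $\mathcal T(A,B)\subseteq\mathcal R^i$.

Now take a code under Definition 1 or 2, and put

$$U_i=(W_1,Y^{i-1},S_{i+1}^n),\qquad\rho_i=I(U_i;Y_i|X^n)-I(U_i;S_i|X^n).$$

Then

$$
\begin{aligned}
H(Y^n|W_1,X^n)&\overset{(a)}{=}\sum_i\big[H(Y_i|U_i,X^n)+I(U_i;S_i|X^n)\big]\\
&\overset{(b)}{=}\sum_i\big[H(Y_i|X_i)-\rho_i\big],
\end{aligned}
$$

where:

(a) is (3) with $T=(W_1,X^n)$, since the states are i.i.d. and independent of $T$;

(b) uses $H(Y_i|X^n)=H(Y_i|X_i)$, which holds because $(X_{1,i},S_i)$ is independent of $X^n$.

Substituting in (2) gives

$$
nR_1\le\sum_i\rho_i+o(n),\qquad n(R_1+R_2)\le\sum_i\big[\rho_i+I(X_i;Y_i)\big]+o(n).\tag{5}
$$

Given $X^n=x^n$, the state $S_i$ has law $p(s)$, and $U_i\to(X_{1,i},S_i)\to Y_i$ is a Markov chain. Hence $\rho_i\le A$. Also $I(X_i;Y_i)\le B$. This proves $\mathcal C\subseteq\mathcal O(A,B)$.

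For a separate design with $k=1$, put $U_i'=(U_i,(X_l)_{l\ne i})$. Then $X_i$ is independent of $(U_i',X_{1,i},S_i)$, and

$$\rho_i=I(U_i';Y_i|X_i)-I(U_i';S_i).$$

The pair $(\rho_i^+,I(X_i;Y_i))$ lies in $\mathcal R^i$. If $\rho_i\ge0$, use $U_i'$ in (1), together with $I(X_i;Y_i|U_i')\ge I(X_i;Y_i)$. Otherwise use a constant $U$.

Add the two inequalities in (5) with weights $1-\lambda$ and $\lambda$, and let $n\to\infty$. This gives $R_1+\lambda R_2\le\sigma_\lambda(\mathcal R^i)$. ∎

### B. Proof of Lemma 1

Put $M_1=4^t$ and $M_2=t^5$. The law of $(K,\psi)$ is a mixture of laws in which $K$ has the same uniform distribution and $\psi$ is a function of $K$. By concavity of entropy, it suffices to treat such laws.

Choose the entries of $\varphi$ independently and uniformly from $\mathcal G$. Fix a *configuration*, consisting of $M_2$ distinct inputs, $M_1$ distinct keys, and a map $\psi$ for each key.

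For each of the inputs $x$, the $M_1$ resulting values of $D$ are i.i.d. uniform. Let $P_x$ be their empirical distribution, and put $Z_x=t-H(P_x)$. The variables $Z_x$ are independent. The configuration violates the lemma exactly when $\sum_xZ_x>M_2$.

A type $P$ has probability at most $2^{-M_1(t-H(P))}$, and there are at most $(M_1+1)^{2^t}$ types [15]. Hence

$$\mathbb E\,2^{M_1Z_x}\le2^{(2t+1)2^t}.$$

By Markov's inequality, the configuration fails with probability at most $2^{M_2(2t+1)2^t-M_1M_2}$.

There are $2^{t^3}$ inputs. The number of pairs $(K,\psi)$ is at most

$$2^{(t^2+1)(t^2+2t)}(2^t+t^2)\le2^{2t^4}.$$

So there are at most $2^{t^3M_2+2t^4M_1}$ configurations. The logarithm of the union bound is at most

$$M_2\Big[t^3+(2t+1)2^t-\frac{M_1}2\Big]+M_1\Big[2t^4-\frac{M_2}2\Big].$$

Both brackets are negative for $t\ge5$, so some table has no failing configuration. ∎

### C. Converse for Separate Designs in Theorem 2

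We begin with a single channel use.

**Lemma 2.** Let $X$ be independent of $(U,X_1,S)$, where $S$ is uniform. Put

$$\Delta=2+I(U;S)/t,\qquad\ell=1+5\log t .$$

There is a $\pi\in[0,1]$ such that

$$
t-H(D|U,X)\le\pi t+\Delta,\qquad I(X;D|U)\le\ell+\Delta,\qquad H(X)\le\ell+(1-\pi)t^3.\tag{6}
$$

**Proof:** For any $M$, a distribution on a finite set is a mixture of uniform distributions on $M$-point sets and at most one *sparse* distribution, supported on fewer than $M$ points. To see this, choose $M$ points of the support and subtract the largest possible multiple of their uniform distribution. The support shrinks, so repeating this step terminates.

Decompose the law of $X$ in this way with $M=t^5$, and generate the component index $J$ from $X$ alone. Let $E$ be the indicator of the sparse component, and put $\pi=\Pr(E=1)$.

For each $u$, decompose the law of $K$ given $U=u$ with $M=4^t$, and generate the component index $J'$ from $(U,K)$. Let $\theta$ be the overall probability that $J'$ selects a sparse component. Let $\mathcal H_u$ be the support of the sparse component for $u$, taken to be empty if there is none. Note that $(X,J)$ is independent of $(U,X_1,S,J')$.

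Consider the event that some key $(v,z)\in\mathcal H_U$ satisfies $\langle v,S\rangle=z$. Its probability is at least $\theta$. If $U$ and $S$ were independent, its probability would be at most $4^t/|\mathbb F|=2^{-t^2}$, because $v\ne0$. Data processing for relative entropy therefore gives

$$I(U;S)\ge\theta t^2-1.\tag{7}$$

Given $(U,J,J')$ with neither component sparse, Lemma 1 applies. So if $\pi<1$,

$$H(D|U,X,E=0)\ge(1-\theta)(t-1)\ge t-\Delta,\tag{8}$$

where the last step uses (7). Conditioning on $E$ now yields

$$
\begin{aligned}
H(D|U,X)&\ge(1-\pi)(t-\Delta),\\
I(X;D|U)&\le H(E)+\pi\log t^5+(1-\pi)\Delta,\\
H(X)&\le H(E)+\pi\log t^5+(1-\pi)t^3 .
\end{aligned}
$$

These inequalities also hold for $\pi=1$, and they imply (6). ∎

Now take a separate design with memory $k$. Let $\mathbf X_j$ and $\mathbf Y_j$ be the uninformed inputs and the outputs in block $j$, and put

$$U_j=\big(W_1,(\mathbf X_l,\mathbf Y_l)_{l\ne j}\big).$$

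The block $\mathbf X_j$ is independent of $(U_j,X_1^n,S^n)$. Thus Lemma 2 applies at each time $i$ in block $j$, with $U=U_j$. Denote the resulting quantities by $\pi_i$ and $\Delta_i$, and the block containing time $i$ by $j(i)$.

*1) Information about the state.* We have

$$
\sum_iI(U_{j(i)};S_i)\le\sum_iI(W_1,X^n,Y^n;S_i)\overset{(a)}{\le}I(Y^n;S^n|W_1,X^n)\overset{(b)}{\le}nt,
$$

where:

(a) holds because the states are independent of each other and of $(W_1,X^n)$;

(b) holds because $Y^n$ is a function of $X^n$, $D^n$ and the independent switches.

Hence

$$\frac1n\sum_i\Delta_i\le3.\tag{9}$$

*2) Reduction to blocks.* By the chain rule, and since conditioning reduces entropy,

$$
\begin{aligned}
I(W_1;Y^n|X^n)&\le\sum_j\big[H(\mathbf Y_j|\mathbf X_j)-H(\mathbf Y_j|U_j,\mathbf X_j)\big]=\sum_jI(U_j;\mathbf Y_j|\mathbf X_j),\\
I(X^n;Y^n|W_1)&\le\sum_j\big[H(\mathbf X_j)-H(\mathbf X_j|U_j,\mathbf Y_j)\big]=\sum_jI(\mathbf X_j;\mathbf Y_j|U_j).
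\end{aligned}\tag{10}
$$

*3) Reduction to single uses.* The switch pattern of block $j$ is visible in $\mathbf Y_j$ and is independent of $U_j$, the inputs and the states. Each term on the right of (10) is therefore an average over patterns. By independence, we also have $H(D_i|U_j,\mathbf X_j)=H(D_i|U_j,X_i)$ for $i$ in block $j$.

The pattern in which everything is erased contributes nothing. The others are of three kinds.

- Only $D_i$ is received. This has probability at most $\epsilon_1$. The two informations are at most $t-H(D_i|U_j,X_i)$ and $I(X_i;D_i|U_j)$, respectively.
- Only $X_i$ is received. This has probability at most $\epsilon_2$. The two informations are $0$ and $H(X_i)$.
- At least two outputs are not erased. Each information is at most the number of bits received. The total contribution of these patterns, per channel use, is at most
$$\kappa=(\epsilon_1t+\epsilon_2t^3)(k-1)(\epsilon_1+\epsilon_2)\le(k-1)(a+b)^2/t .$$

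Let $\bar\pi$ be the average of the $\pi_i$. Combining these bounds with (6), (9) and (10) gives

$$\tfrac1nI(W_1;Y^n|X^n)\le\bar\pi a+3\epsilon_1+\kappa\le\bar\pi a+\delta_k,\tag{11}$$

$$\tfrac1nI(X^n;Y^n|W_1)\le(1-\bar\pi)b+\epsilon_1(\ell+3)+\epsilon_2\ell+\kappa\le(1-\bar\pi)b+\delta_k.\tag{12}$$

Neither bound assumes that the messages can be decoded. For reliable codes, apply (2) along a subsequence on which $\bar\pi$ converges. The set described in part 2 of Theorem 2 is closed, so it contains $\mathcal C_k$. ∎

### D. Converse for the Capacity Region in Theorem 3

Let $\mathcal K$ be the set of $(R_1,R_2,p_1,p_2)\in\mathbb R^4$ for which some random pair $(\alpha,\beta)\in[0,1/2]^2$ satisfies (4), $\mathbb E\alpha\le p_1$ and $\mathbb E\beta\le p_2$. This set is closed and convex. It is preserved by lowering a rate or raising a weight.

By the separating hyperplane theorem, it suffices to prove that, for all nonnegative $\lambda_1,\lambda_2,\mu_1,\mu_2$, the value of

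$$\lambda_1R_1+\lambda_2R_2-\mu_1p_1-\mu_2p_2\tag{13}$$

at an achievable point is at most its supremum over $\mathcal K$. By symmetry assume $\lambda_2\ge\lambda_1$. Taking constant $(\alpha,\beta)$ and $R_2=h(\beta)$ shows that this supremum is at least

$$
\Gamma=\max_{\alpha,\beta}\big[\lambda_1\max\{h(\alpha),h(\beta)\}+(\lambda_2-\lambda_1)h(\beta)-\mu_1\alpha-\mu_2\beta\big].
$$

The maximum has the same value over $[0,1]^2$ as over $[0,1/2]^2$.

**Lemma 3.** Let $S,X_1,X_2$ be binary with an arbitrary joint law, and let $Y=X_1\oplus X_2\oplus S$. Then

$$\lambda_1\big[H(S)-H(Y)\big]+\lambda_2H(Y|S,X_1)-\mu_1\mathbb EX_1-\mu_2\mathbb EX_2\le\Gamma .$$

**Proof:** Fix $p(s)$ and $p(x_2|s,x_1)$. The term $-\lambda_1H(Y)$ is convex in $p(x_1|s)$, and all other terms are affine. We may therefore assume that $X_1$ is a function of $S$. Put $\alpha=\mathbb EX_1$ and $\beta=\mathbb EX_2$. Since $S$ is binary, there are two cases.

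- *$X_1$ is constant.* The entropy terms equal $\lambda_1H(S|Y)+(\lambda_2-\lambda_1)H(Y|S)$. Both conditional entropies are at most $H(X_2)=h(\beta)$.
- *$X_1\oplus S$ is constant.* Then $H(S)=h(\alpha)$ and $H(Y|S)\le H(Y)=h(\beta)$. The entropy terms are at most $\lambda_1h(\alpha)+(\lambda_2-\lambda_1)h(\beta)$.

In either case the left side is at most $\Gamma$. ∎

Take a reliable sequence of codes with both encoders informed, and put $U_i=(W_1,Y^{i-1},S_{i+1}^n)$. Then

$$
\begin{aligned}
nR_1-o(n)&\overset{(a)}{\le}n-H(Y^n|W_1)\overset{(b)}{=}\sum_i\big[H(S_i|U_i)-H(Y_i|U_i)\big],\\
nR_2-o(n)&\overset{(a)}{\le}H(Y^n|W_1,S^n)\overset{(c)}{\le}\sum_iH(Y_i|U_i,S_i,X_{1,i}),
\end{aligned}
$$

where:

(a) is Fano's inequality, applied to $I(W_1;Y^n)$ and to $I(W_2;Y^n|W_1,S^n)$;

(b) is (3) with $T=W_1$, since $H(S^n|W_1)=n$;

(c) holds because $(U_i,S_i,X_{1,i})$ is a function of $(W_1,S^n,Y^{i-1})$.

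Apply Lemma 3 to the law of $(S_i,X_{1,i},X_{2,i})$ given $U_i=u$, and average over $u$ and $i$. Together with the weight constraints, this shows that (13) is at most $\Gamma$. ∎

## References

[1] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," arXiv:cs/0607102.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] A. Somekh-Baruch, S. Shamai, and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] W. Yang, Y. Liang, S. Shamai, and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640.

[5] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

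[6] T. Philosof and R. Zamir, "The rate loss of single-letter characterization: The 'dirty' multiple access channel," arXiv:0803.1120.

[7] A. Padakandla and S. S. Pradhan, "Achievable rate region based on coset codes for multiple access channel with states," arXiv:1301.5655.

[8] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015.

[9] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[10] Y.-H. Kim, A. Sutivong, and S. Sigurjónsson, "Multiple user writing on dirty paper," in *Proc. IEEE ISIT*, 2004. See also S. I. Gel'fand and M. S. Pinsker, "On Gaussian channels with random parameters," as cited in [1].

[11] A. Khina, T. Philosof, U. Erez, and R. Zamir, "Binary dirty MAC with common interference," in *Proc. IEEE Convention of Electrical and Electronics Engineers in Israel*, 2010.

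[12] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[14] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, vol. 6, 2012.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
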